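# Compressing the Cluster Trellis: $o(N\log N)$ Bits of Precision in Subexponential Time for Small Clusters and Linear-Size Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis represents a distribution over the clusterings of $N$ elements by storing a partition function for each of the $2^N$ subsets. We show that the entire trellis can be compressed to subexponential size for two kinds of energies and their sums: arbitrary nonnegative energies on clusters of at most $k$ elements, and mixture energies with $O(N)$ components on clusters of any size. Let $\lambda\ge N$ satisfy $k^2\lambda=o(N\log N)$. A deterministic algorithm builds the compressed trellis and reads any partition function or marginal from it with relative error $2^{-\lambda}$, in time $2^{o(N)}$ times a polynomial in the input length. For fixed $k$, this gives any $o(N\log N)$ leading bits, and it gives integer partition functions of size $N^{o(N)}$ exactly. Reaching $\Omega(N\log N)$ bits would compute the permanent of every 0/1 matrix in subexponential time. The main step is a sparsification theorem, which approximates all entries of the trellis at once by a signed sum of $2^{o(N)}$ sparse models of near-linear size.

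## 1 Introduction

A probabilistic model is useful to the extent that its probabilities can be computed. In a hidden Markov model, one small table yields the normalizing constant, the marginals and samples. A comparable table for clustering would tell us how likely two patients are to share a disease subtype, or two records to describe the same person.

Greenberg et al. [10] provide such a table, the *cluster trellis*, for models in which the weight of a clustering is a product of cluster energies. It has a vertex for every nonempty subset of the data and is filled in $O(3^N)$ time. To go further, they propose *sparse trellises*, which keep some clusters and give the others zero energy. Their analysis does not bound the resulting error. This leaves open whether a representation much smaller than the powerset can still give essentially exact answers.

Some restriction is necessary, since an unrestricted energy consists of $2^N-1$ numbers and any one of them may dominate. We consider two restrictions. In the first, clusters are small, as in entity resolution, and their energies are arbitrary. In the second, clusters have any size and the energy is a mixture with $O(N)$ components. We assume nothing about the geometry of the data or the strength of the interactions.

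For these energies, we replace the trellis by an object of size $2^{o(N)}$ that is built and queried deterministically in subexponential time. When the small clusters have bounded size, its relative error is $2^{-\lambda}$ for any chosen $\lambda=o(N\log N)$. An error of $2^{-N}$ remains available for clusters of size $o(\sqrt{\log N})$. By comparison, a Monte Carlo method whose cost is polynomial in the inverse error guarantees only $o(N)$ bits in the same time.

The construction writes the energy as a sparse sample plus a signed residual, and expands the model in the residual. Whenever a batch of residual clusters has accumulated, we use it to improve the sampling probabilities. We stop after a prescribed number of batches. Each discarded term is small for one of two reasons. Batches that the current probabilities predict well cancel one another. A long sequence of unpredicted batches requires the clusters to arrive in a very unlikely order.

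Previous algorithms of this precision are, to our knowledge, the exact ones, and they take time $2^{\Omega(N)}$ [2, 3, 14, 15]. The recent refutation of the Exponential Time Hypothesis [1, 9, 16] makes sparse counting problems subexponential. We use that method for the sparse models and prove what we need of it in the Appendix. It has also been applied to dense covering and partitioning problems [4, 13], through reductions that keep one optimal solution and discard others. Inference requires a reduction that preserves the total weight of all solutions. That reduction is our contribution.

## 2 Energies for Clustering

**Definition 1.** *(Energy Based Clustering [10]) Let $\mathcal D=\{1,\dots,N\}$. An **energy** assigns a number $\mathcal E(C)\ge0$ to each nonempty $C\subseteq\mathcal D$. The **partition function** of $X\subseteq\mathcal D$ is*
$$Z(X)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\mathcal E(C),$$
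*where $\mathcal C$ ranges over the clusterings (set partitions) of $X$. If $Z(\mathcal D)>0$, a clustering $\mathcal C$ of $\mathcal D$ has probability $\prod_{C\in\mathcal C}\mathcal E(C)/Z(\mathcal D)$.*

**Definition 2.** *(Order-$k$ Energy) For $k\ge2$, an energy has **order $k$** if it is given as*
$$\mathcal E(C)=\mathcal E_0(C)+\sum_{\ell=1}^{N}\varphi_\ell(|C|)\prod_{i\in C}a_{i\ell},\tag{1}$$
*where all values are nonnegative rationals and $\mathcal E_0(C)=0$ for $|C|>k$.*

The first term includes correlation clustering with a cap of $k$ on cluster sizes. The second includes the posterior of a Dirichlet process mixture whose base measure has $N$ atoms, in any dimension. There $a_{i\ell}$ is the likelihood of point $i$ under atom $\ell$, and $\varphi_\ell(n)=\alpha_\ell(n-1)!$, where $\alpha_\ell$ is the mass of the atom. Any $O(N)$ components can be accommodated by adding elements that occur only as singletons of energy 1.

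Logarithms are binary. *Subexponential time* means $2^{o(N)}$ times a polynomial in the input length, counted in bit operations. The order $k$ and the precision $\lambda$ are integers that may depend on $N$. We assume throughout that
$$\lambda\ge N\qquad\text{and}\qquad k^2\lambda=o(N\log N).\tag{2}$$
All estimates are for sufficiently large $N$.

## 3 The Compressed Trellis

We first encode the trellis as a single polynomial. We work with rational polynomials in $x_1,\dots,x_N,y_1,\dots,y_N$, subject to $x_i^2=0$. The coefficient of a monomial $\sigma$ in $F$ is $F[\sigma]$.

An order-$k$ energy has two kinds of *pieces*. Each piece $e$ has a weight $w(e)>0$ and a monomial $z_e$ of degree at most $k$.

- A cluster $C$ with $\mathcal E_0(C)>0$ has weight $\mathcal E_0(C)$ and monomial $\prod_{i\in C}x_i$.
- A pair $(i,\ell)$ with $a_{i\ell}>0$ has weight $a_{i\ell}$ and monomial $x_iy_\ell$.

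There are $m\le2N^k$ pieces, and we may assume $m\ge1$. For a set $S$ of pieces and a function $f$ on pieces, put $z_S=\prod_{e\in S}z_e$ and $f(S)=\prod_{e\in S}f(e)$. We call $S$ a *packing* if $z_S\neq0$, that is, if no element is used twice. In that case $z_S$ is its *signature*. Define
$$G_f=\prod_e\bigl(1+f(e)z_e\bigr)=\sum_{S}f(S)z_S,\qquad G=G_w.$$
Since $z_e^2=0$, we have $G_{f+g}=G_fG_g$.

**Definition 3.** *(Compressed Trellis) A **compressed trellis** is an expression $\widehat G=\sum_j c_j\sigma_jG_{v_j}$, where the $c_j$ are rationals, the $\sigma_j$ are monomials, and the $v_j$ are nonnegative functions on pieces. Its **width** is the largest size of the support of a $v_j$. It has **precision $\lambda$** if*
$$\bigl|\widehat G[\sigma]-G[\sigma]\bigr|\le2^{-\lambda}G[\sigma]\quad\text{for every monomial }\sigma.$$

Each $G_{v_j}$ is a reweighted sparse trellis. It need not be closed under complements, as the sparse trellises analyzed in [10] are. The coefficients $c_j$ may be negative.

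**Theorem 1.** *Under (2), a deterministic subexponential-time algorithm converts any order-$k$ energy into a compressed trellis with $2^{o(N)}$ terms, width $N^{1+o(1)}$ and precision $\lambda$.*

Section 4 proves Theorem 1. We first show how to use it.

### 3.1 Computing the Partition Function

Let $X\subseteq\mathcal D$, and let $\psi_1,\dots,\psi_N$ be tables of nonnegative rationals on $\{0,\dots,N\}$, extended by zero. The *product query* $\Lambda_{X,\psi}$ is the linear map that sends $\prod_{i\in X}x_i\prod_\ell y_\ell^{n_\ell}$ to $\prod_\ell\psi_\ell(n_\ell)$, and every other monomial to zero.

Expand each cluster energy by (1), and collect the elements whose clusters chose component $\ell$. This shows that
$$Z(X)=\Lambda_{X,\psi}(G),\quad\text{where }\psi_\ell(0)=1,\quad\psi_\ell(n)=\sum_{j=1}^n\binom{n-1}{j-1}\varphi_\ell(j)\psi_\ell(n-j).\tag{3}$$
Indeed, $\psi_\ell(n)$ sums $\prod_C\varphi_\ell(|C|)$ over the clusterings of $n$ elements.

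**Fact 1.** *Under (2), if $v$ is supported on at most $N^{1+o(1)}$ pieces, then any product query on $G_v$ can be evaluated exactly in deterministic subexponential time.*

Fact 1 is an application of the rational interpolation method of [16], as presented in [4]. A proof is given in Appendix A.

For a monomial $\sigma$, the map $F\mapsto\Lambda_{X,\psi}(\sigma F)$ is either zero or a product query, obtained by shrinking $X$ and shifting the tables. Hence Fact 1 evaluates any product query on the compressed trellis of Theorem 1, term by term. Product queries are nonnegative on monomials, so the answer is within relative error $2^{-\lambda}$ of the value on $G$.

### 3.2 Computing Marginals and Samples

**Theorem 2.** *Let $\mathcal E$ have order $k$, and assume (2). Each of the following can be computed with relative error at most $2^{-\lambda}$ in deterministic subexponential time:*

1. *$Z(X)$, for any $X\subseteq\mathcal D$;*
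2. *the marginal probability of any cluster, if $Z(\mathcal D)>0$;*
3. *the probability that any given nonempty set lies within one cluster, if $Z(\mathcal D)>0$.*

*If $Z(\mathcal D)>0$, one can also draw a clustering in expected subexponential time so that every clustering has its correct probability up to relative error $2^{-\lambda}$.*

*Proof.* Apply Theorem 1 with precision $2\lambda$. Part 1 follows from (3). Part 2 follows because a cluster $C$ has probability $\mathcal E(C)Z(\mathcal D\setminus C)/Z(\mathcal D)$.

For part 3, we need $\sum_{C\supseteq X}\mathcal E(C)Z(\mathcal D\setminus C)$. The term $\mathcal E_0$ contributes at most $N^k$ nonnegative multiples of partition functions. Component $\ell$ contributes $\prod_{i\in X}a_{i\ell}$ times a product query on $\mathcal D\setminus X$, in which the table $\psi_\ell$ of (3) is replaced by
$$n\mapsto\sum_j\binom nj\varphi_\ell(|X|+j)\psi_\ell(n-j).$$
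Summing nonnegative terms preserves relative error.

To sample, we draw a packing $S$ with probability proportional to $w(S)\Lambda_{\mathcal D,\psi}(z_S)$, one piece at a time. If the pieces chosen so far have signature $\sigma$, the first uncovered element belongs to piece $e$ with probability proportional to $w(e)\Lambda_{\mathcal D,\psi}(\sigma z_eG)$. We use $\widehat G$ in place of $G$. Over at most $N$ steps, the relative error is $O(N2^{-2\lambda})$, which is at most $2^{-\lambda}$. Finally, we cluster the elements assigned to each component $\ell$ by sampling exactly from the recurrence in (3). $\square$

## 4 Constructing the Compressed Trellis

### 4.1 Parameters and Local Probabilities

Set
$$s=\left\lfloor\Bigl(\frac{N\log N}{k^2\lambda}\Bigr)^{1/4}\right\rfloor,\qquad R=2^{\lceil ks^2\lambda/N\rceil}+\lceil\log^2N\rceil,\qquad h=\left\lfloor\frac N{16ksR^2}\right\rfloor,$$
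$$b=16Rh,\qquad t=Rb,\qquad\Gamma=R^{3kh}.$$
A *block* is a packing of $h$ pieces, and a *batch* is a packing of $b$ pieces.

By (2), $s\to\infty$ and $k\log R=o(\log N)$. Thus $h=N^{1-o(1)}$ and $N/(2ks)\le t\le N/(ks)$. Also $\log(2Rm)=o(R)$. It follows that
$$R^t\ge2^{s\lambda/2},\qquad(2Rm)^{O(b)}=2^{o(N/s)},\qquad2^b\le\Gamma^R,\qquad\bigl(3(m+1)\bigr)^h\le\Gamma^R.\tag{4}$$
In particular, we can afford to enumerate all batches.

For $1\le d\le N$, there are at most $(9N/d)^d$ monomials of degree at most $d$. Blocks therefore have at most $(9N/kh)^{kh}\le\Gamma$ signatures. Call a monomial *small* if its degree is at most $2N/s$. There are at most $(5s)^{2N/s}=2^{o(N)}$ small monomials, and every packing of at most $t$ pieces has a small signature. We can compute the small coefficients of any $G_f$ by multiplying its factors and discarding the other monomials.

If $\sigma$ and $\sigma'$ are signatures with $\sigma\sigma'\ne0$, then
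$$G[\sigma]\,G[\sigma']\le G[\sigma\sigma'].\tag{5}$$
This holds because taking the union is injective on pairs of packings with these two signatures. For a packing $S$, and for a linear combination $F$ of signatures, define
$$\pi(S)=\frac{w(S)}{G[z_S]},\qquad\|F\|=\sum_{\text{signatures }\sigma}\frac{|F[\sigma]|}{G[\sigma]}.$$
Thus $\pi(S)$ is the probability of $S$ among the packings with its signature.

By (5), $\|FF'\|\le\|F\|\,\|F'\|$. Likewise, $\pi(S\cup S')\le\pi(S)\pi(S')$ whenever a packing is split into disjoint parts $S$ and $S'$. Packings of $jh$ pieces have at most $\Gamma^j$ signatures, so
$$\sum_{|S|=jh}\pi(S)\le\Gamma^j.\tag{6}$$

### 4.2 Predicting a Batch

**Definition 4.** *(Predictor) Draw a block $T$ with probability proportional to $\pi(T)$. For a set $U$ of fewer than $h$ pieces that lies in some block, the **predictor** $q_U$ is*
$$q_U(e)=\Pr(e\in T\mid U\subseteq T).$$
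*A predictor $q$ **covers** a block $T$ if $\pi(T)\le\Gamma^{40}q(T)$. It **fits** a batch $S$ if $S$ does not contain $R$ disjoint blocks that $q$ fails to cover.*

There are at most $(m+1)^h$ predictors, and each satisfies $\sum_eq(e)=h$. Recall that $q(T)$ is the product of $q(e)$ over $e\in T$.

**Fact 2.** *For every batch $S$, some predictor $q$ satisfies $q(S)\ge\Gamma^{-16R}\pi(S)$.*

*Proof.* Order $S$ uniformly at random as $e_1,\dots,e_b$, and put $U_j=\{e_1,\dots,e_j\}$. Cutting the order into $16R$ consecutive blocks, each distributed as $U_h$, gives
$$\log\pi(S)\le16R\;\mathbb E\log\pi(U_h).$$
By the chain rule and (6),
$$\prod_{j=1}^hq_{U_{j-1}}(e_j)\ge\pi(U_h)/\Gamma.$$
Let $\beta=\log\pi(S)-16R\log\Gamma$, which is negative. The two displays show that $\mathbb E\log q_{U_{j-1}}(e_j)\ge\beta/b$ for some $j\le h$.

Fix a value $U$ of $U_{j-1}$ for which the conditional expectation is at least $\beta/b$. Given $U$, the piece $e_j$ is uniform on $S\setminus U$. Since $q_U=1$ on $U$, we obtain $\log q_U(S)\ge(b-|U|)\beta/b\ge\beta$. $\square$

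**Fact 3.** *The sum of $\pi(S)$ over the batches that no predictor fits is at most $\Gamma^{-22R}$.*

*Proof.* Let $S$ be such a batch, and take $q$ from Fact 2. Split $S$ into $R$ uncovered blocks $T_1,\dots,T_R$ and a remainder $S'$. Then
$$\pi(S)\le\Gamma^{16R}q(S)\le\Gamma^{-24R}\,q(S')\prod_{j=1}^R\pi(T_j).$$
Sum the right side over all $q$, $S'$ and $T_1,\dots,T_R$. The blocks contribute at most $\Gamma^R$ by (6). For each $q$, we have $\sum_{S'}q(S')\le\prod_e(1+q(e))\le3^h$. The last bound in (4) completes the proof. $\square$

### 4.3 Expanding Around Sparse Trellises

We scan the list of pieces $R$ times. Each pass is a *round*, and the positions $1,\dots,Rm$ of the scan are *slots*. Each slot carries a $1/R$ share of the weight of its piece.

**Definition 5.** *(History) A **history** of length $i\le R$ is a sequence $H=((\tau_1,q_1),\dots,(\tau_i,q_i))$, where $0=\tau_0<\tau_1<\dots<\tau_i\le Rm$ and each $q_j$ is a predictor or the zero function. Its prefix of length $j$ is $H_j$.*

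Each step has at most $(2Rm)^{h+1}$ options. By (4), there are at most $2^{N/s}$ histories.

For each history $H$ of length $i<R$, define
$$p_H(e)=\min\Bigl\{1,\ R^{360k}\sum_{j\le i}q_j(e)\Bigr\}.$$
Toss an independent coin of bias $p_H(e)$ for every pair $(H,e)$. Let $\widehat w_H(e)=w(e)/p_H(e)$ on heads, and $\widehat w_H(e)=0$ on tails. The *residual* is $\Delta_H=w-\widehat w_H$. We always have
$$\mathbb E\,\widehat w_H(e)\le w(e),\qquad\mathbb E|\Delta_H(e)|\le2w(e).\tag{7}$$
If $p_H(e)>0$, then $\Delta_H(e)$ has mean zero and variance $w(e)^2(1/p_H(e)-1)$.

The *response* of $H$ to a batch $S$ is given by the first rule below that applies. It does not depend on the coins.

1. If $S$ contains $R$ disjoint blocks, each covered by some predictor in $H$, the response is zero.
2. If no predictor fits $S$, the response is zero.
3. Otherwise, the response is the first predictor that fits $S$, in a fixed order.

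Call a set $I$ of slots *valid* if its pieces are distinct and form a packing $S_I$. Its *term* under $H$ is $R^{-|I|}\Delta_H(S_I)z_{S_I}$. We use three families of polynomials.

- $L_H$ is the sum of the terms under $H$ of all valid $I\subseteq(\tau_i,Rm]$ with $|I|<b$.
- Suppose $H'$ extends $H$ by $(\tau,q)$. Then $B_{H'}$ is the sum of the terms under $H$ of all valid $I\subseteq(\tau_i,\tau]$ such that $|I|=b$, $\tau\in I$, and $H$ responds to $S_I$ with $q$.
- $A_H=B_{H_1}\cdots B_{H_i}$, for any length $i\le R$. The empty product is 1.

We also use two weight functions. To define $u_H(e)$, give a slot of $e$ the value $\widehat w_{H_{j-1}}(e)$ if it lies in $(\tau_{j-1},\tau_j]$ for some $j\le i$, and the value $w(e)$ if it lies after $\tau_i$. Then average over the $R$ slots of $e$. For $i<R$, define $v_H(e)$ in the same way, but with the value $\widehat w_H(e)$ after $\tau_i$. Thus $v_H$ is supported on sampled pieces only.

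**Fact 4.** *For every outcome of the coins,*
$$G=\sum_{|H|<R}A_HL_HG_{v_H}+\sum_{|H|=R}A_HG_{u_H}.\tag{8}$$

*Proof.* Let $|H|=i<R$. Since $G_{f+g}=G_fG_g$,
$$G_{u_H}=G_{v_H}\prod_{\text{slots after }\tau_i}\bigl(1+\Delta_H(e)z_e/R\bigr),$$
where $e$ is the piece in the slot. Expand the product. The choices of fewer than $b$ slots give $L_H$.

Group all other choices by their first $b$ slots. Let $\tau$ be the last of these slots, let $q$ be the response to their batch, and let $H'$ extend $H$ by $(\tau,q)$. The slots after $\tau$ are unconstrained, and their factors turn $G_{v_H}$ into $G_{u_{H'}}$. Therefore
$$G_{u_H}=L_HG_{v_H}+\sum_{H'}B_{H'}G_{u_{H'}}.$$
Apply this identity repeatedly, starting from the empty history, for which $u_H=w$. $\square$

The first sum in (8) will be the compressed trellis. It remains to bound the second.

### 4.4 Bounding the Discarded Terms

**Fact 5.** *For every history $H$ of length $R$, there is a random variable $Y_H\ge\|A_H\|$ with*
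$$\mathbb E\,Y_H\le2^{5N}R^{-t/8}.$$
*Its conditional expectation, given any set of coins, can be computed in subexponential time.*

*Proof.* We distinguish two kinds of histories.

**Case 1: at least $R/2$ of the $q_i$ are zero.** We bound each factor of $A_H$ separately. Fix $i$, and write $\Delta=\Delta_{H_{i-1}}$ and $p=p_{H_{i-1}}$. A batch can be placed in slots in at most $R^b$ ways. Hence
$$B_{H_i}=\sum_S\nu(S)\Delta(S)z_S,$$
where $S$ ranges over the batches with response $q_i$, and the numbers $\nu(S)\in[0,1]$ do not depend on the coins.

If $q_i\ne0$, we use the upper bound $\sum_S\|\Delta(S)z_S\|$. By (4), (6) and (7), its mean is at most $2^b\Gamma^{16R}\le\Gamma^{17R}$.

Suppose that $q_i=0$. We bound the batches falling under rule 2 in the same way. By Fact 3, they contribute at most $2^b\Gamma^{-22R}\le\Gamma^{-21R}$ in expectation.

For each batch falling under rule 1, fix a split $S=S'\cup T$ in which $T$ is the union of $R$ disjoint covered blocks. For each packing $S'$ of $15Rh$ pieces and each signature $\sigma$ of a packing of $Rh$ pieces, put
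$$\xi_{S',\sigma}=\frac1{G[\sigma]}\sum_T\nu(S'\cup T)\Delta(T),$$
summing over the chosen splits $(S',T)$ with $z_T=\sigma$.

Let $\bar q=q_1+\dots+q_{i-1}$. Every such $T$ satisfies $\pi(T)\le\Gamma^{40R}\bar q(T)$. In particular, all its pieces have $p(e)>0$, so the variables $\Delta(T)$ for distinct $T$ are orthogonal. Moreover,
$$\prod_{e\in T}\Bigl(\frac1{p(e)}-1\Bigr)\le\prod_{e\in T}\frac1{R^{360k}\bar q(e)}=\frac{\Gamma^{-120R}}{\bar q(T)}.$$
It follows that
$$\mathbb E\,\xi_{S',\sigma}^2\le\sum_T\pi(T)^2\,\frac{\Gamma^{-120R}}{\bar q(T)}\le\Gamma^{-80R}\sum_{T:\,z_T=\sigma}\pi(T)\le\Gamma^{-80R}.$$

Set $\eta=\Gamma^{-40R}$. Since $|\xi|\le(\xi^2/\eta+\eta)/2$, the contribution of rule 1 to $\|B_{H_i}\|$ is at most
$$\sum_{S'}\|\Delta(S')z_{S'}\|\sum_\sigma\frac12\Bigl(\frac{\xi_{S',\sigma}^2}{\eta}+\eta\Bigr).$$
The variable $\xi_{S',\sigma}$ involves no piece of $S'$, so it is independent of $\Delta(S')$. The mean of this bound is therefore at most $2^b\Gamma^{15R}\Gamma^R\eta\le\Gamma^{-23R}$.

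Thus, when $q_i=0$, we have an upper bound on $\|B_{H_i}\|$ with mean at most $\Gamma^{-19R}$. Let $Y_H$ be the product of our $R$ upper bounds. They use the coins of different histories, so
$$\mathbb E\,Y_H\le\bigl(\Gamma^{17R}\Gamma^{-19R}\bigr)^{R/2}=R^{-3kt/16}\le R^{-t/8}.$$
Both $\Delta(e)$ and $|\Delta(e)|$ are affine functions of a single coin. Each of the $R$ bounds is therefore an explicit polynomial in the coins with $(2Rm)^{O(b)}$ terms. We compute its conditional expectation term by term, and multiply the $R$ results.

**Case 2: more than $R/2$ of the $q_i$ are nonzero.** Let $\bar B_i$ be $B_{H_i}$ with every residual replaced by its absolute value, and set $Y_H=\|\bar B_1\cdots\bar B_R\|$. This is multilinear in the independent absolute residuals. To compute a conditional expectation, substitute their conditional means and multiply the polynomials. Only small monomials occur.

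Let $M$ be a packing of $t$ pieces. Call a split of $M$ into batches $(S_1,\dots,S_R)$ *admissible* if $H_{i-1}$ responds to $S_i$ with $q_i$ for every $i$. Let $a(M)$ be the number of admissible splits.

Suppose that the interval $(\tau_{i-1},\tau_i]$ meets $n_i$ rounds. Then $\sum_in_i\le2R$. By the inequality of arithmetic and geometric means, a given split can be placed in its intervals in at most $\prod_in_i^b\le2^t$ ways. With (7), this gives
$$\mathbb E\,Y_H\le4^tR^{-t}\sum_{|M|=t}\pi(M)\,a(M).\tag{9}$$

We claim that $a(M)\le4^tR^{7t/8}$. Let $J=\{i:q_i\ne0\}$, and fix the set $M_0=\bigcup_{i\in J}S_i$. There are at most $2^t$ choices for it. Consider two admissible splits $(S_i)$ and $(S_i')$ with the same $M_0$.

For $i\in J$, remove from $S_i$ a maximal family of disjoint blocks not covered by $q_i$, and call the remainder $S_i^\circ$. Since $q_i$ fits $S_i$, fewer than $Rh$ pieces are removed. By maximality, $q_i$ covers every block inside $S_i^\circ$.

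Now fix $j\in J$. The sets $S_j'\cap S_i^\circ$, for $i\in J$ with $i<j$, are disjoint. Cut each into blocks, leaving fewer than $h$ pieces over. All these blocks are covered by predictors in $H_{j-1}$. There are fewer than $R$ of them, since otherwise rule 1 would make $q_j$ zero. Hence
$$\sum_{i\in J,\ i<j}|S_j'\cap S_i^\circ|\le2Rh.$$

Sum over $j$ and add the removed pieces. This shows that at most $3R^2h=3t/16$ pieces of $M_0$ have a larger index in the second split than in the first. By symmetry, at most $3t/16$ have a smaller index. Fewer than $t/2$ pieces lie outside $M_0$, so the two splits differ on at most $7t/8$ pieces.

Given one admissible split, any other with the same $M_0$ is specified by the set of pieces that move and their new indices. There are at most $2^tR^{7t/8}$ possibilities, which proves the claim.

Finally, $\sum_{|M|=t}\pi(M)$ is at most the number of small monomials, which is at most $2^N$. By (9),
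$$\mathbb E\,Y_H\le2^N16^tR^{-t/8}\le2^{5N}R^{-t/8}.\qquad\square$$

The discarded terms also contain the factors $G_{u_H}$. Their small coefficients control all the others.

**Fact 6.** *Let $u\ge0$ and $K\ge1$. If $G_u[\sigma]\le KG[\sigma]$ for every small signature $\sigma$, then $G_u[\sigma]\le K^{2s}(2s)^{2N}G[\sigma]$ for every signature $\sigma$.*

*Proof.* The signature of a packing has degree at most $2N$. We can therefore split the packing greedily into $2s$ parts, possibly empty, each of degree at most $N/s+k\le2N/s$. Hence
$$G_u[\sigma]\le\sum\prod_{j=1}^{2s}G_u[\sigma_j],$$
where the sum is over the ordered factorizations of $\sigma$ into $2s$ small signatures. There are at most $(2s)^{2N}$ factorizations. By (5), each contributes at most $K^{2s}G[\sigma]$. $\square$

### 4.5 Choosing the Coins

Define three nonnegative potentials:
$$\Phi_1=\sum_{|H|=R}Y_H,\qquad\Phi_2=\sum_{|H|=R}\ \sum_{\substack{\text{small}\\\text{signatures }\sigma}}\frac{G_{u_H}[\sigma]}{G[\sigma]},\qquad\Phi_3=\sum_{|H|<R}2^{|\operatorname{supp}\widehat w_H|}.$$
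Their means are at most, respectively,
$$\mu_1=2^{6N}R^{-t/8},\qquad\mu_2=\bigl\lceil2^{N/s}(5s)^{2N/s}\bigr\rceil,\qquad\mu_3=2^N3^{R^{360k}N}.$$
The first bound follows from Fact 5. For the second, the values $u_H(e)$ are independent across pieces and have means at most $w(e)$. For the third, $\mathbb E\,2^{|\operatorname{supp}\widehat w_H|}=\prod_e(1+p_H(e))$, and $\sum_ep_H(e)\le R^{360k}Rh\le R^{360k}N$.

---

**Algorithm 1** `CompressTrellis`$(\mathcal E,\lambda)$

1. Compute $G[\sigma]$ for all small $\sigma$, and compute all predictors.
2. For each history $H$ with $|H|<R$, compute $p_H$ and the response to every batch.
3. Fix the coins one at a time. Give each coin a possible value that minimizes the conditional expectation of $\Phi_1/\mu_1+\Phi_2/\mu_2+\Phi_3/\mu_3$.
4. **return** $\widehat G=\sum_{|H|<R}A_HL_HG_{v_H}$, with each $A_HL_H$ expanded into monomials.

---

*Proof of Theorem 1.* The conditional expectation in step 3 is initially at most 3 and never increases. At the end, $\Phi_j\le3\mu_j$ for $j=1,2,3$.

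*Precision.* Apply Fact 6 with $K=3\mu_2$. It gives $G_{u_H}[\rho]\le s^{O(N)}G[\rho]$ for every history $H$ of length $R$ and every signature $\rho$. By (8) and (5), every signature $\omega$ satisfies
$$\bigl|G[\omega]-\widehat G[\omega]\bigr|\le s^{O(N)}\sum_{|H|=R}\ \sum_{\sigma\rho=\omega}|A_H[\sigma]|\,G[\rho]\le s^{O(N)}\,\Phi_1\,G[\omega].$$
By (4), the factor multiplying $G[\omega]$ is at most $2^{O(N\log s)-s\lambda/16}$. This is at most $2^{-\lambda}$, because $\lambda\ge N$ and $s\to\infty$. Both polynomials vanish on monomials that are not signatures.

*Size.* The bound on $\Phi_3$ shows that each sample has at most $3R^{360k}N$ pieces. Each $v_H$ is supported on at most $R$ samples, so the width is at most $3R^{360k+1}N=N^{1+o(1)}$. Each $A_HL_H$ contains only small monomials, so there are $2^{o(N)}$ terms.

*Time.* By (4), the predictors, the responses and the polynomials $B_H$ and $L_H$ can be found by enumeration. There are $2^{o(N)}$ coins. Fact 5 supplies the conditional expectations of $\Phi_1$. For $\Phi_2$, we replace each $u_H(e)$ by its conditional mean and compute the small coefficients. For $\Phi_3$, we use the product formula above.

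The numbers involved arise in a constant number of stages: small coefficients, local probabilities, predictors, sampled weights, and polynomials in these. Each stage increases the total bit length by a factor of at most $2^{o(N)}$. The algorithm therefore runs in subexponential time. $\square$

## 5 The Distance to Exact Inference

For fixed $k$, condition (2) permits any precision $o(N\log N)$. For many instances this determines the answer exactly.

**Fact 7.** *Fix $k$ and a function $f(N)=o(N\log N)$. If an order-$k$ energy has an integer partition function $Z(\mathcal D)\le2^{f(N)}$, then $Z(\mathcal D)$ can be computed exactly in deterministic subexponential time.*

*Proof.* Theorem 2 with $\lambda=N$ gives an upper bound $Z'$ with $Z(\mathcal D)\le Z'\le2Z(\mathcal D)$. Apply the theorem again with $\lambda=N+\lceil\log(1+Z')\rceil$, and round. $\square$

For example, this counts exactly the partitions into sets from a given family of sets of size at most $k$, however dense the family, provided that the count is at most $N^{o(N)}$.

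Precision of order $N\log N$ would have a much stronger consequence.

**Fact 8.** *Suppose that, for some constant $c>0$, the partition function of every order-2 energy can be computed with relative error $2^{-cN\log N}$ in subexponential time. Then the permanent of every $n\times n$ 0/1 matrix can be computed exactly in time $2^{o(n)}$.*

*Proof.* Take one element for each row and each column, and give a row–column pair the corresponding matrix entry as its energy. Add $\lceil2n/c\rceil$ elements whose singletons have energy 1. Give all other clusters energy zero. Then $N=O(n)$, and $Z(\mathcal D)$ is the permanent, which is at most $n^n$. The relative error is at most $n^{-2n}$, so rounding recovers it. $\square$

The exact algorithms for general permanents that we know of, including the recent improvements [5, 18], take exponential time.

## 6 Related Work

Greenberg et al. [10] introduced the cluster trellis and its sparse version. Kohonen and Corander [14] computed clustering posteriors by subset convolution. Fast subset convolution and inclusion–exclusion give $2^NN^{O(1)}$ arithmetic operations for general energies [2, 3]. For clusters of size at most $k$, Koivisto [15] counts partitions in time $2^{(1-\Theta(1/k))N}$, up to polynomial factors. These methods are exact, and the general ones apply to energies outside Definition 2.

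Subexponential algorithms for satisfiability were given in [1, 16]. Gaspers [9] extends them to ring-valued constraint problems, with a running time subexponential in the total width of the constraints. For a dense clustering model, the natural encodings have superlinear width.

Koana, Kumabe and Nederlof [13] and Chen, Mao and Zhang [4] overcome this obstacle for minimum set cover, with sets of size $o(\sqrt{\log N})$ and $o(\log N)$ respectively. The latter paper also treats set partitioning, and [9] treats weighted optimization. Their sparsifiers are the closest predecessors of Theorem 1. They rest on the observation that a small part of a canonical optimum is determined by its union. Inequality (6) is a weighted form of that observation, and our predictors play the role of their containers, an idea that goes back to Kleitman and Winston [12]. Those sparsifiers preserve a single optimum and do not preserve counts. The counting sparsification lemma for CNF formulas [6] reduces the number of constraints, whereas we must reduce the number of choices.

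For the permanent of a nonnegative matrix, a special case of order 2, Jerrum, Sinclair and Vigoda [11] give a randomized approximation scheme whose cost is polynomial in the inverse error. It is far faster than our algorithm at ordinary accuracy, but exponential at error $2^{-N}$. Dong and Jain [7] approximate the permanent within a factor $(1+\varepsilon)^n$ in deterministic polynomial time.

Our proof uses several standard devices. The samples are importance samples, Fact 2 is an averaging argument of the kind used in online-to-batch conversion, and step 3 of Algorithm 1 is the method of conditional expectations [8, 17]. We believe that the adaptive signed expansion, and its analysis in Fact 5, are new.

## 7 Conclusion

For energies built from small clusters and linear-size mixtures, all $2^N$ entries of the cluster trellis can be recovered from a subexponential signed sum of sparse trellises. For fixed order, the recovery is accurate to any $o(N\log N)$ bits. The result is asymptotic, and its constants are too large for practical use. It does not cover correlation clustering with dense affinities and unrestricted cluster sizes. That case, and the factor $k^2$ in (2), remain open.

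## References

[1] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Manuscript, October 2026.

[2] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto. Fourier meets Möbius: fast subset convolution. STOC, 2007.

[3] A. Björklund, T. Husfeldt and M. Koivisto. Set partitioning via inclusion–exclusion. *SIAM Journal on Computing*, 2009.

[4] L. Chen, Y. Mao and G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

[5] R. Curticapean. Get permanent results faster by counting stars. arXiv:2611.03636, 2026.

[6] H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 2014.

[7] D. Dong and V. Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049, 2026.

[8] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 1973.

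[9] S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

[10] C. S. Greenberg, N. Monath, A. Kobren, P. Flaherty, A. McGregor and A. McCallum. Compact representation of uncertainty in clustering. NeurIPS, 2018.

[11] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.

[12] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

[13] T. Koana, S. Kumabe and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

[14] J. Kohonen and J. Corander. Computing exact clustering posteriors with subset convolution. arXiv:1310.1034, 2013.

[15] M. Koivisto. Partitioning into sets of bounded cardinality. IWPEC, 2009.

[16] OpenAI. Preprint refuting the Exponential Time Hypothesis, October 2026. Cited through [4, Section 2.3].

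[17] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

[18] An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings. arXiv:2612.20782, 2026.

# Appendix

## A Proof of Fact 1

The method in this appendix is due to [16]. We follow the outline in [4, Section 2.3] and supply the details that our setting needs. Notation introduced here is local to the appendix.

*Proof.* Suppose that $v$ is supported on at most $DN$ pieces, where $1\le D=N^{o(1)}$. We evaluate $\Lambda_{X,\psi}(G_v)$.

**A Boolean sum.** Treat the $x_i$ as ordinary variables, with coefficients in $\mathbb Q[\zeta]/(\zeta^{N+1})$. Form the following factors:

- for each supported cluster $C$, the factor $1+v(C)\prod_{i\in C}\zeta x_i$;
- for each component $\ell$, the factor $\sum_A\psi_\ell(|A|)\prod_{i\in A}v(i,\ell)\zeta x_i$, summed over the subsets $A$ of $\{i:v(i,\ell)>0\}$;
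- for each $i$, the unary factor $2x_i-1$ if $i\in X$, and $1-x_i$ otherwise.

A component factor can be evaluated in polynomial time using elementary symmetric polynomials. By inclusion–exclusion, our answer is the coefficient of $\zeta^{|X|}$ in the sum, over $x\in\{0,1\}^N$, of the product of all factors.

At most $N/\log^2N$ components have more than $D\log^2N$ supported pieces. For each of them, solve a Vandermonde system to write $\psi_\ell(n)=\sum_{a=1}^{N+1}c_aa^n$ for $0\le n\le N$. Its factor becomes a sum of $N+1$ products of unary factors, and we branch over the summands.

At most $N/\log N$ variables occur in more than $kD\log N$ pieces. We branch over their values. In each branch, we substitute those values everywhere and retain a unary indicator factor for each such variable. There are $2^{o(N)}$ branches in all.

Put $d=\lceil kD\log^2N\rceil+1=N^{o(1)}$. In every branch, each variable occurs in at most $d$ factors, and each factor has at most $d$ variables. Give every variable–factor incidence its own indeterminate, and let $\Psi$ be the resulting product of factors. It has total degree at most $2N$, since every indeterminate outside the $N$ unary factors of the third kind carries a $\zeta$.

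**A layout.** Set
$$r=\Bigl\lfloor\frac{\log N}{\log d}\Bigr\rfloor,\qquad Q=\Bigl\lfloor\frac{\log N}{2\log r}\Bigr\rfloor,\qquad L=r^Q,\qquad u=\bigl\lceil\sqrt{2Q\ln d}\,\bigr\rceil.$$
Then $r\to\infty$, $L^2\le N$ and $u=o(Q)$.

Give the variables labels $a(i)\in[r]^Q$ as evenly as possible. We will also give each factor $f$ a label $c(f)\in[r]^Q$, and place incidence $(i,f)$ in cell $(a(i),c(f))$ of an $L\times L$ array. Each row receives at most $2Nd/L$ incidences.

Call a cell full if it holds at least $4Nd^2/L^2$ incidences. A row has at most $L/(2d)$ full cells, and a factor meets at most $d$ rows. We can therefore label the factors one at a time without adding to a full cell. No cell ends with more than $5Nd^2/L^2$ incidences.

Pad all cells to the same number of positions. The resulting space of arrays has dimension at most $5Nd^2$. Let $Wx$ be the array that holds $x_i$ at the position of each incidence $(i,f)$, and zero elsewhere. Regard $\Psi$ as a function of an array, with incidence $(i,f)$ read from the corresponding position of the *transposed* cell $(c(f),a(i))$. If $\Theta$ denotes transposition, the required sum is
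$$\sum_{x\in\{0,1\}^N}\Psi(\Theta Wx).$$

**A low-degree substitute for transposition.** Let $\Theta_j$ exchange the $j$th digits of the two labels of a cell, and put $P_j=(1-\Theta_j)/2$. These projections act on different tensor factors, and each has relative rank $\rho=(r-1)/(2r)$. Thus the eigenvalues of $\sum_jP_j$ have the distribution $\mathrm{Bin}(Q,\rho)$. On the eigenspace with eigenvalue $n$, the map $\Theta=\prod_j\Theta_j$ acts as $(-1)^n$.

Let $g$ be the polynomial of least degree that equals $(-1)^n$ at all integers $n$ with $|n-\rho Q|\le u$. Its degree is at most $2u$. Put
$$K=\Theta-g\Bigl(\sum_jP_j\Bigr).$$
By Hoeffding's inequality,
$$\operatorname{rank}K\le5Nd^2\cdot2\exp(-2u^2/Q)\le10N/d^2\le10N/\log^4N.$$

Newton's interpolation formula shows that $g$ takes integer values of size $2^{O(Q)}$ on $\{0,\dots,Q\}$. Expanding $K$ in the joint spectral projections of the $P_j$ then shows that $2^QK$ has integer entries of size $2^{O(Q)}=N^{O(1)}$.

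The vector $KWx$ is determined by a fixed set of at most $\operatorname{rank}K$ of its coordinates. For Boolean $x$, each coordinate has $N^{O(1)}$ possible values. Hence the set $\mathcal Y=\{KWx:x\in\{0,1\}^N\}$ has size $2^{O(N/\log^3N)}$. Since $r\le\log N$, we have $|\mathcal Y|^r=2^{o(N)}$.

For any $j$, the $j$th digit of $a(i)$ divides the variables into $r$ groups, each of size at most $2N/r$. We can list $\mathcal Y$ by enumerating the assignments of each group, with the other variables zero, and adding the resulting vectors in all combinations.

**Interpolation.** Define
$$U(T)=g\Bigl(\sum_{j=1}^Q(1-T/j)P_j\Bigr),\qquad p_y(T)=\sum_{x:\,KWx=y}\Psi\bigl(U(T)Wx+y\bigr)\quad(y\in\mathcal Y).$$
Since $U(0)+K=\Theta$, the required sum is $\sum_yp_y(0)$.

Each $p_y$ has degree at most $4uN$. Put $q=\lfloor4uN/Q\rfloor$, which is $o(N)$. Since $Q(q+1)>4uN$, Hermite interpolation recovers $p_y$ from its residues modulo $(T-j)^{q+1}$ for $j=1,\dots,Q$.

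Fix $j$ and $y$, and write $U(T)=U(j)+(T-j)V(T)$. Modulo $(T-j)^{q+1}$, the expression
$$F(x,x')=\Psi\bigl(U(j)Wx+y+(T-j)V(T)Wx'\bigr)$$
has degree at most $q$ in $x'$. Möbius inversion in $x'$ therefore gives, for Boolean $x$,
$$F(x,x)=\sum_{|J|\le q}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Bigl(\prod_{i\in J}x_i\Bigr)F(x,\mathbf 1_{J'}).$$
There are $2^{o(N)}$ pairs $(J,J')$.

The operator $U(j)$ does not involve $\Theta_j$, so it preserves the $j$th digit of the first label of a cell. Consequently, in $F(x,\mathbf 1_{J'})$, a factor $f$ depends only on variables $i$ with $a(i)_j=c(f)_j$. Each summand above is thus a product of $r$ functions, one for each group of variables.

For each group, enumerate its at most $2^{2N/r}$ assignments, and sum its function separately for each value of its contribution to $KWx$. Then combine the $r$ tables over all tuples of contributions that add up to $y$. There are at most $|\mathcal Y|^r$ tuples. This computes the required residue of $p_y$ with $2^{o(N)}$ arithmetic operations.

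All numbers have bit length polynomial in $N$ and the length of the given weights and tables. Summing over $y$ and over the branches proves Fact 1. $\square$
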